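# Online facility location: Learning arbitrary spatial demand from store sales alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fleet of mobile stores reports how much each store sold, but not where its customers came from. The existing guarantee for learning store locations from such data requires a correctly specified, finite-dimensional demand map. We remove this requirement and determine the price of doing so. With $N$ stores, $d$ daily covariates and $T$ days, the minimax regret against the true optimal layouts is $\tilde\Theta(Nd^{1/3}T^{2/3})$ when all stores earn the same distance-dependent margin. Demand may be any measure with bounded local mass. With store-specific margins and nonlinear costs, the minimax regret over bounded densities is $\tilde\Theta(Nd^{1/5}T^{4/5})$, and without a density bound regret can be linear. Our policy uses the sales that a roving store takes from a fixed one as a tomographic measurement. Under common margins, $n$ days of such measurements evaluate every possible layout at the parametric rate $n^{-1/2}$, up to logarithms. The lower bounds rest on orthogonal demand ridges that profitable layouts can exploit but can barely detect.

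**Keywords:** Mobile retail, facility location, nonparametric demand learning, Radon transform, minimax regret

## 1 Introduction

A retailer whose stores have wheels can treat each day's layout as an experiment. Cao, Qi and Zhang (2025) formalized this idea. Customers patronize the nearest store, the retailer observes one noisy sales figure per store, and the fleet is repositioned overnight. They assume that the demand density is a linear combination of $d$ known features. Using continuous approximation (CA), they obtain regret $\tilde O(d\sqrt{NT})+2\beta_{\mathsf{CA}}T$ against the clairvoyant CA layout, where $\beta_{\mathsf{CA}}$ bounds the daily CA error.

Two obstacles separate this guarantee from a retailer entering a new city.

**Unknown geography.** A new retail channel has no validated spatial features. Demand may concentrate along a street or at a station exit that no census variable identifies.

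**Aggregated observations.** A sales figure is an integral over a whole service zone. Without a parametric model, it does not determine the profit of another layout. When delivery is costly, it does not even determine the profit of the current one.

We ask whether optimal locations can still be learned, and at what cost. We make three contributions.

I. *Formulation.* Each of the $d$ demand coefficients is an arbitrary unknown measure on the city. The benchmark is the true optimal layout of each day.

II. *Theory.*

a) A grid of stores with a few roving "scouts" samples the Radon transform of demand. Although inverting this transform is ill-posed, the profit of a planar layout with common margins has just enough regularity to be estimated with logarithmic variance (Lemma 3 and Theorem 1).

b) The resulting policy has regret $\tilde O(Nd^{1/3}T^{2/3})$ with common margins and $\tilde O(Nd^{1/5}T^{4/5})$ with store-specific profits (Theorem 2). It calls an offline solver at most once a day and needs only finite noise variance.

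c) Both bounds are optimal in $N$, $d$ and $T$, up to logarithms (Theorem 3). The first remains optimal when profit is simply observed sales minus rents.

d) The rate $NT^{2/3}$ also holds against the best stationary network when demand changes arbitrarily from day to day (Theorem 4).

III. *Insight.* The profit structure governs the cost of learning. Unequal margins alone raise the regret exponent, and capacity limits combined with concentrated demand can make learning impossible (Propositions 1 and 2).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm, Section 5 its analysis, and Section 6 the role of the profit structure. Section 7 concludes. All proofs are in the appendices.

## 2 Literature review

**Facility location with learning.** The closest work is Cao, Qi and Zhang (2025), whose feedback model we adopt. Their learning term is of order $\sqrt T$ when their features are correct. Our lower bounds show that this order is unattainable without such features. Pasteris et al. (2021) study finitely many sites with fully revealed costs. Jacquillat and Li (2024) study irreversible openings, and Abtahi et al. (2026) a two-stage model. Grant et al. (2019) obtain $\tilde O(T^{2/3})$ Bayesian regret for nonparametric sensor placement on an interval, where the locations of detected events are observed. We know of no earlier minimax rate for planar location with arbitrary demand and store-level feedback.

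**Bandits and partial monitoring.** Treating a layout as a point of $\mathbb R^{2N}$ in a Lipschitz bandit gives the exponent $(2N+1)/(2N+2)$ (Kleinberg et al. 2008). Our exponents do not depend on $N$. They are the location counterpart of the value of knowing a demand curve in pricing (Kleinberg and Leighton 2003). We borrow dedicated exploration rounds from partial monitoring (Cesa-Bianchi et al. 2006), and the rule that triggers them from selective sampling (Cesa-Bianchi et al. 2009). Our truncated estimator follows Catoni (2012) and Shao et al. (2018). The update in Appendix C follows Koolen et al. (2010).

**Tomography and geometry.** Radon inversion and its Sobolev norm identities are classical (Natterer 1986). Recovering a population from half-space responses also appears in binary choice (Gautier and Kitamura 2013) and preference learning (Tatli et al. 2024). The Delaunay inclusion–exclusion formula behind Lemma 1 is due to Naiman and Wynn (1992); see also Edelsbrunner (1995). Our additions are the scouting design, the variance bound for location profits, and the ridge construction that proves optimality.

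## 3 The model of mobile stores with arbitrary spatial demand

### 3.1 Formulation

**Operations.** The city is $\mathcal X=[0,L]^2$ for a positive integer $L$. The fleet has $N\ge2$ vehicles, and we choose the unit of length so that $2L^2\le N\le 8L^2$. A *layout* $A=\{x_1,x_2,\dots\}$ is a set of at most $N$ *sites*, which are points of $[-2,L+2]^2$.

Customers consider the nearest store, with ties going to the lexicographically smallest site. This divides $\mathcal X$ into convex influence areas $\mathcal X_j(A)$. The *grid layout* has a store at each of the $L^2$ points $(i-\frac12,j-\frac12)$. Its influence areas are unit squares, which we call *blocks*. Block $Q$ has center $o_Q$.

A potential customer at distance $r$ generates expected orders $k(r)$ and a second expected quantity $g(r)$, such as net margin or delivery mileage. For a demand measure $\mu$, put
$$S_j(A;\mu)=\int_{\mathcal X_j(A)}k(|x-x_j|)\,d\mu,\qquad G_j(A;\mu)=\int_{\mathcal X_j(A)}g(|x-x_j|)\,d\mu .$$

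**Profit.** Let $\varphi_t(A)$ be any known layout cost on day $t$, such as rents plus the length of a replenishment tour. We study two regimes, indexed by a number $a$. Each has its own class $\mathcal M$ of admissible demands.

- **(C) Common margins, $a=2$.** Profit is $r_t(A;\mu)=\sum_jG_j-\varphi_t(A)$. The class $\mathcal M$ contains all nonnegative measures with $\mu(Q)\le1$ for every block. Atoms are allowed.
- **(S) Store-specific profits, $a=1$.** Profit is $r_t(A;\mu)=\sum_j\Psi_{tj}(A;S_j,G_j)-\varphi_t(A)$. The class $\mathcal M$ contains all measures with a density taking values in $[0,1]$.

Regime (C) includes exponential distance decay and delivery costs. Regime (S) adds capacities and replenishment or delivery costs that differ across stores.

**Assumption 1 (Known data).** The functions $k,g,\varphi_t,\Psi_{tj}$ are known. For a constant $\kappa\ge3$:

(I) $k$ and $g$ are Lipschitz, and their derivatives have total variation at most $\kappa$. Moreover, $|k(r)|,|g(r)|\le\kappa e^{-r/\kappa}$, and $k\ge1/\kappa$ on $[0,1]$.

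(II) $0\le\varphi_t\le\kappa N$, and $\Psi_{tj}(A;\cdot,\cdot)$ is $\kappa$-Lipschitz and vanishes at $(0,0)$.

**Demand and observations.** On day $t$ the retailer sees a context $w_t\in\mathbb R^d$, chooses $A_t$, and observes the orders $Y_{tj}=S_j(A_t;\mu_t)+\epsilon_{tj}$ placed at each store. Demand is
$$\mu_t=\sum_{i=1}^d w_{ti}\,\theta_i,\tag{1}$$
where $\theta_1,\dots,\theta_d$ are unknown signed measures. This form contains the linear density model whenever each feature is a time series multiplied by a fixed map. The maps no longer need to be known.

**Assumption 2 (Demand and noise).**

(I) The contexts are arbitrary but fixed in advance, with $\|w_t\|_2\le1$. Each $\mu_t$ lies in $\mathcal M$, and $|\theta_i|(Q)\le1$ for all $i$ and $Q$.

(II) Given the past and the retailer's randomization on day $t$, each $\epsilon_{tj}$ has mean zero and variance at most $\kappa$.

**Objective.** The retailer minimizes
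$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\sup_A r_t(A;\mu_t)-r_t(A_t;\mu_t)\Big).$$
Throughout, $d\le T$ and $\ell=\log(2NT)$. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

### 3.2 Challenges

**Ill-posed inference.** Sales smooth out the fine structure of demand. Any attempt to reconstruct the demand map accurately amplifies noise, so we must estimate profits directly.

**Size of the action space.** Profit estimates must hold simultaneously for a $2N$-dimensional family of layouts, without losing a power of $N$.

**Adaptive experiments.** A lower bound must cover every use of the fleet, including layouts with thin or tiny influence areas built only to gather information.

### 3.3 Decomposing a layout

We address the second challenge by reducing all layouts to a family with at most eight parameters. The *elementary functions* are as follows.

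- In regime (C), they are $f(x)=g(\max_{y\in\sigma}|x-y|)$, where $\sigma$ consists of one, two or three sites.
- In regime (S), they are $k(|x-y|)\mathbf 1_\Delta(x)$ and $g(|x-y|)\mathbf 1_\Delta(x)$, where $y$ is a site and $\Delta\subset\mathcal X$ is a possibly degenerate triangle.

**Lemma 1.** For every layout $A$ and all $\mu,\nu\in\mathcal M$,
$$|r_t(A;\mu)-r_t(A;\nu)|\le CN\sup_{f\text{ elementary}}\Big|\int f\,d(\mu-\nu)\Big| .$$

Fix a resolution $h\in[1/T,1]$ and divide each block into square *pixels* of side $1/\lceil1/h\rceil$. Let $\mathcal M_h$ be the set of measures in $\mathcal M$ that are uniform on each pixel. Let $\mathcal F_h$ be the set of elementary functions whose defining points lie in $\lceil1/h\rceil^{-1}\mathbb Z^2$. Then $|\mathcal F_h|\le(CL/h)^8$.

**Lemma 2.** Let $f$ be elementary.

(I) Some $f'\in\mathcal F_h$ satisfies $|\int_Q(f-f')\,d\mu|\le Ch$ for all blocks $Q$ and all $\mu\in\mathcal M$.

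(II) For $\mu\in\mathcal M$, its pixel average $\bar\mu\in\mathcal M_h$ satisfies $|\int_Qf\,d(\mu-\bar\mu)|\le Ch$ for all $Q$.

(III) There is a set of at most $C\ell^2$ blocks outside which $\int|f|\,d\mu\le Ch$ for all $\mu\in\mathcal M$.

## 4 The scouting algorithm

### 4.1 Cannibalization as tomography

Divide the blocks into 16 classes according to their coordinates modulo 4. A *scouting layout* is drawn in three steps.

1. Open the grid layout.
2. Choose one class uniformly at random and call its blocks *active*.
3. For each active block $Q$, draw a uniform unit vector $\omega$ and an independent uniform $\tau\in[0,1]$. Open a scout at $o_Q+2\tau\omega$.

This uses at most $2L^2\le N$ stores. Active centers are at least $4>2+\sqrt2$ apart, so no scout takes customers from another active block's grid store. Almost surely, the mean sales of the grid store in an active block are therefore
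$$\int_Q\mathbf 1\{\omega\cdot(x-o_Q)<\tau\}\,k(|x-o_Q|)\,d\mu_t(x).\tag{2}$$
This is a cumulative Radon projection of weighted demand. The weight does not depend on the scout's position.

**Lemma 3 (One scouting day).** Put $\sigma_h^2=\log(2/h)$ in regime (C) and $\sigma_h^2=h^{-2}$ in regime (S). For each elementary $f$ and block $Q$, there are a deterministic function $\tilde f$ on $Q$ and an explicit statistic $Z_t(f,Q)$ of one scouting day with the following properties.

(I) $|\tilde f|\le C$, and $|\int_Q(\tilde f-f)\,d\mu|\le Ch$ for all $\mu\in\mathcal M$.

(II) Given the past, $\mathbb E Z_t(f,Q)=\int_Q\tilde f\,d\mu_t$ and $\mathbb E Z_t(f,Q)^2\le C\sigma_h^2$.

The statistic, given in (8), multiplies the grid store's sales by a known function of the scout's position. Inverting half-plane measurements in the plane costs $3/2$ derivatives in $L^2$. With common margins, a customer's contribution to profit is continuous across zone boundaries and has only a crease there. A crease misses having $3/2$ derivatives by just a logarithm. With store-specific margins the contribution jumps, and the variance becomes polynomial.

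### 4.2 A learning framework

The retailer scouts when earlier scouting days do not cover today's context well. On other days it fits an admissible demand measure and optimizes against it. Write $[x]_h$ for the truncation of $x$ to $[-h,h]$.

**Algorithm Scout.** Input: resolution $h$ and solver tolerance $\beta>0$. On each day $t$:

1. Let $\mathcal P_t$ be the set of earlier scouting days, and put $V_t=d^{-1}I+\sum_{s\in\mathcal P_t}w_sw_s^\top$.
2. If $w_t^\top V_t^{-1}w_t>h^{4/a}$, play a fresh scouting layout and end the day.
3. Otherwise put $\alpha_s=w_t^\top V_t^{-1}w_s$. For each $f\in\mathcal F_h$ and block $Q$, compute
$$\hat I_t(f,Q)=\sum_{s\in\mathcal P_t}[\alpha_sZ_s(f,Q)]_h .$$
4. Choose $\hat\mu_t\in\mathcal M_h$ to minimize $\max_{f\in\mathcal F_h,\,Q}\big|\int_Qf\,d\hat\mu_t-\hat I_t(f,Q)\big|$.
5. Play a layout that maximizes $r_t(\cdot\,;\hat\mu_t)$ to within $\beta$.

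Step 4 is a linear program of size polynomial in $N$ and $T$. Step 5 is an ordinary location problem with known, nonnegative demand. That problem can be computationally hard, but any exact or approximate method for it can be used unchanged.

## 5 Regret analysis

### 5.1 Upper bounds

We first show that $\hat\mu_t$ evaluates all layouts accurately, including those never tried.

**Theorem 1 (Uniform profit estimation).** Under Assumptions 1 and 2, with probability at least $1-1/T$, every non-scouting day satisfies
$$\sup_A|r_t(A;\hat\mu_t)-r_t(A;\mu_t)|\le CNh\ell^3 .$$
The number of scouting days is at most $2dh^{-4/a}\log(1+T)$.

For stationary demand ($d=1$ and $w_t=1$), the algorithm scouts on $n\le h^{-4/a}$ days. The error per store is then $\tilde O(n^{-1/2})$ in regime (C) and $\tilde O(n^{-1/4})$ in regime (S). Balancing estimation error against the cost of scouting gives the regret bound.

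**Theorem 2 (Regret of Algorithm Scout).** Under Assumptions 1 and 2, the choice $h=(d/T)^{a/(4+a)}$ gives
$$\mathsf{Regret}(T)\le\beta T+C\ell^3\cdot\begin{cases}Nd^{1/3}T^{2/3}&\text{in regime (C)},\\ Nd^{1/5}T^{4/5}&\text{in regime (S)}.\end{cases}$$

The tolerance $\beta$ is the retailer's choice. Taking $\beta=1/T$ makes the first term negligible.

### 5.2 Matching lower bounds

Algorithm Scout ignores the sales of its non-scouting days. One might expect a policy that learns while it earns to do better. In the worst case it cannot.

**Theorem 3 (Minimax optimality).** There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $d\le T$. In each regime there are known data and contexts such that every policy, for some demand satisfying Assumption 2, has
$$\mathsf{Regret}(T)\ge c\cdot\begin{cases}Nd^{1/3}T^{2/3}&\text{in regime (C)},\\ Nd^{1/5}T^{4/5}&\text{in regime (S)}.\end{cases}$$
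The instances have $k(r)=e^{-r}$, independent standard normal noise, and a layout cost that is a sum of site rents. In regime (C), profit is sales minus rents. In regime (S), some sites also pay a linear delivery cost.

The proof divides the city into order $N$ districts. Rents in each district make order $h^{-2}$ two-store configurations equally profitable. A hidden demand ridge of width $h$ raises the profit of one configuration by order $h^a$. Every profitable configuration draws a zone boundary across which the ridge cancels to first order, so its sales reveal very little. Other configurations are more informative, but finding the ridge with them costs order $h^{-4}$. Equating $h^{-4}$ with $Th^a$ gives both exponents.

## 6 Managerial insights

**The value of mobility for learning.** In both regimes, regret per store depends on fleet size only logarithmically. The fraction of days spent scouting tends to zero. Mobility therefore lets a retailer approach the true optimum without customer addresses or a spatial demand model.

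**The cost of unequal margins.** Learning becomes harder once it matters which store serves a customer on a zone boundary. This is so even when profit is fully determined by sales.

**Proposition 1.** Let $N\ge N_0$, and restrict regime (S) to profits that equal sales times a site-dependent unit margin, minus site rents. The minimax regret is at least $cNd^{1/4}T^{3/4}$.

**Capacities and concentrated demand.** The density bound in regime (S) cannot be dropped.

**Proposition 2.** If regime (S) allows atoms, there is a noiseless problem with two capacitated stores in which every policy has worst-case regret at least $T/2$.

## 7 Conclusion

Store-level sales suffice to learn optimal locations under arbitrary spatial demand. Up to logarithms, the minimax cost is $Nd^{1/3}T^{2/3}$ with common margins and $Nd^{1/5}T^{4/5}$ with store-specific profits and bounded density.

Two questions remain open. For the subclass of regime (S) in which profit depends on demand only through store sales, we have located the exponent only between $3/4$ and $4/5$. We have also assumed that the distance response $k$ is known, and we do not know the cost of learning it jointly with demand.

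## A Proofs in Sections 3 and 4

**Proof of Lemma 1.** In regime (S), the Voronoi diagram has at most $3N$ edges. The polygons $\mathcal X_j(A)$ therefore have at most $10N$ sides in total and split into at most $10N$ triangles. Boundaries carry no mass, so the claim follows from the Lipschitz property of $\Psi_{tj}$.

In regime (C), revenue is $\int g(\operatorname{dist}(x,A))\,d\mu$ for nonempty $A$. This is continuous in the sites, so we may assume that no three sites are collinear and no four are cocircular. Let $\mathcal D$ be the family of sets of one, two or three sites whose closed Voronoi cells in $\mathbb R^2$ share a point. By planarity, $|\mathcal D|\le6N$. It suffices to prove
$$g(\operatorname{dist}(x,A))=\sum_{\sigma\in\mathcal D}(-1)^{|\sigma|-1}g\Big(\max_{y\in\sigma}|x-y|\Big).\tag{3}$$

By continuity, assume that the distances from $x$ to the sites are distinct. Group the sets $\sigma$ by their farthest site $y$. A neighbor of $y$ is nearer to $x$ than $y$ is exactly when the line of their common edge separates $x$ from the cell of $y$. Call such an edge *visible*. The coefficient of $g(|x-y|)$ is $1-E+V$, where $E$ counts the visible edges of this cell and $V$ counts its vertices between two visible edges.

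If $y$ is the nearest site, then $E=V=0$. Otherwise $x$ lies outside the convex cell, so the visible edges form a nonempty path and $E-V=1$. This proves (3). □

**Proof of Lemma 2.** Assumption 1 implies $|k'|,|g'|\le\kappa$. In regime (C), $f$ is thus Lipschitz in $x$ and in its defining points, which gives (I) and (II).

In regime (S), the same reasoning applies except within distance $2h$ of $\partial\Delta$. Rounding the vertices changes $\mathbf 1_\Delta$ only in that set, and every pixel that meets $\partial\Delta$ lies in it. The set has area at most $Ch$ in each block, and hence mass at most $Ch$.

For (III), note that $|f(x)|\le\kappa e^{-|x-y|/\kappa}$ for some site $y$. Keep the blocks within distance $2\kappa\log T$ of $y$. The remaining blocks contribute at most
$$\kappa T^{-1}\sum_Qe^{-\operatorname{dist}(y,Q)/(2\kappa)}\le C/T\le Ch. \qquad\square$$

**Regular functions.** Let $F:\mathbb R^2\to\mathbb R$ vanish outside a disc of radius 2. Call $F$ *1-regular* if its total variation along every line is at most $C$. Call it *2-regular* if, along every line, it is Lipschitz and its derivative has total variation at most $C$.

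To verify these properties, call a function *tame* on a disc if, along every chord, its size, its Lipschitz constant and the variation of its derivative are at most $C$. We use three facts.

- Sums and products of tame functions are tame.
- The function $\Phi(\max_{y\in\sigma}|x-y|)$ is tame if $\Phi$ is bounded and Lipschitz, with $\Phi'$ of bounded variation, on the relevant range. Indeed, along a line the inner function $q$ is convex and 1-Lipschitz. It has at most two monotone pieces, so both factors of $\Phi'(q)q'$ have bounded variation.
- A tame function times a smooth cutoff supported in the disc is 2-regular. After further multiplication by the indicator of a convex set, it is 1-regular.

Write $\delta_vF=F(\cdot+v)-F$.

**Lemma 4.** If $F$ is $a$-regular, then $\|\delta_v^aF\|_1\le C|v|^a$ and $\|\delta_v^aF\|_2^2\le C|v|^{2a-1}$.

**Proof.** Restrict $F$ to a line parallel to $v$. A function of total variation $C$ differs from its translate by $|v|$ by at most $C|v|$ in $L^1$ and at most $C$ in $L^\infty$. For $a=1$, apply this to $F$. For $a=2$, apply it to $F'$ and use
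$$\delta_v^2F(s)=\int_0^{|v|}\big(F'(s+u+|v|)-F'(s+u)\big)\,du .$$
In both cases $\delta_v^aF$ has $L^1$ norm at most $C|v|^a$ and supremum at most $C|v|^{a-1}$ on the line. Integrating over the parallel lines that meet the support gives both claims. □

**Proof of Lemma 3.** Translate $o_Q$ to the origin. Fix a smooth cutoff $\chi$ that is supported in the unit disc and equals 1 for $|x|\le3/4$, a set containing $Q$. The function $F=\chi f/k(|\cdot|)$ is $a$-regular.

Fix a smooth probability density $\zeta$ on the unit disc, and define
$$F_h=F*\big(h^{-2}\zeta(\cdot/h)\big),\qquad \tilde f=k(|\cdot|)F_h .$$
We have $\|F_h-F\|_\infty\le Ch$ when $a=2$, and $\|F_h-F\|_1\le Ch$ when $a=1$. Since $f=k(|\cdot|)F$ on $Q$, this proves (I).

*Step 1: Fourier bound.* Let $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. If $\rho\le|\xi|\le2\rho$, then $|e^{i\xi\cdot v}-1|\ge c$ for at least one of $v=(1/\rho,0)$ and $v=(0,1/\rho)$. Plancherel's identity and Lemma 4 give
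$$\int_{\rho\le|\xi|\le2\rho}|\hat F|^2\le C\rho^{1-2a}.$$
Since $|\hat\zeta(\xi)|\le C(1+|\xi|)^{-2}$,
$$\int|\xi|^3|\hat F_h(\xi)|^2d\xi\le C+C\sum_{\rho=1,2,4,\dots}\frac{\rho^{4-2a}}{(1+h\rho)^4}\le C\sigma_h^2 .\tag{4}$$

*Step 2: Inversion.* Define the real functions
$$P_\omega(\tau)=\frac1{8\pi^2}\int_{\mathbb R}\hat F_h(s\omega)e^{is\tau}|s|\,ds .$$
Fourier inversion in polar coordinates gives $F_h(x)=\int_{S^1}P_\omega(\omega\cdot x)\,d\omega$. Also, $P_{-\omega}(-\tau)=P_\omega(\tau)$. Hence, for $|x|\le1$,
$$F_h(x)-F_h(0)=2\int_{S^1}\int_0^1P_\omega'(\tau)\mathbf 1\{\omega\cdot x>\tau\}\,d\tau\,d\omega=\mathbb E\big[U_0\mathbf 1\{\omega\cdot x>\tau\}\big],\tag{5}$$
where $U_0=4\pi P'_\omega(\tau)$ and $(\omega,\tau)$ is drawn as for a scout. By the one-dimensional Plancherel identity and (4),
$$\mathbb EU_0^2\le C\int_{S^1}\int_{\mathbb R}s^4|\hat F_h(s\omega)|^2ds\,d\omega\le C\sigma_h^2 .\tag{6}$$

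*Step 3: The statistic.* Put
$$U=-U_0+4\big(F_h(0)+\mathbb EU_0\big)\mathbf 1\{\tau>3/4\}.$$
For $x\in Q$, the event $\tau>3/4$ implies $\omega\cdot x<\tau$. Thus (5) and (6) give
$$\mathbb E\big[U\mathbf 1\{\omega\cdot x<\tau\}\big]=F_h(x)\quad(x\in Q),\qquad \mathbb EU^2\le C\sigma_h^2 .\tag{7}$$
Let $Y_{tQ}$ be the observed sales of the grid store in $Q$, and define
$$Z_t(f,Q)=16\cdot\mathbf 1\{Q\text{ is active}\}\,U(\omega,\tau)\,Y_{tQ}.\tag{8}$$
By (2), (7) and Fubini's theorem, its mean is $\int_Q\tilde f\,d\mu_t$. Given the randomization, $Y_{tQ}$ has second moment at most $\kappa^2+\kappa$. Together with (7), this proves (II). □

## B Proofs in Sections 5 and 6

### B.1 Upper bounds

**Proof of Theorem 1.** Each scouting day multiplies $\det V_t$ by more than $1+h^{4/a}$. Since $\operatorname{tr}V_{T+1}\le1+T$, we have $\det V_{T+1}/\det V_1\le(1+T)^d$. The count of scouting days follows from $\log(1+x)\ge x/2$ on $[0,1]$.

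Fix a non-scouting day $t$. The set $\mathcal P_t$ and the weights $\alpha_s$ depend only on the contexts, so they are deterministic. They satisfy
$$\sum_s\alpha_s^2\le w_t^\top V_t^{-1}w_t\le h^{4/a}.$$

*Step 1: Fluctuation.* For every real $x$,
$$e^{[x]_1}\le1+x+x^2 .\tag{9}$$
Apply this to $x=\pm\alpha_sZ_s(f,Q)/h$. By Lemma 3, conditionally on the days before $s$,
$$\mathbb E\exp\Big(\pm\frac{[\alpha_sZ_s(f,Q)]_h}{h}\Big)\le\exp\Big(\pm\frac{\alpha_s}h\int_Q\tilde f\,d\mu_s+\frac{C\alpha_s^2\sigma_h^2}{h^2}\Big).$$
In both regimes, the last terms sum to at most $Ch^{4/a-2}\sigma_h^2\le C\ell$.

Multiply these bounds and apply Markov's inequality. Then take a union bound over $t$, $Q$, $f\in\mathcal F_h$ and the two signs, which together give at most $e^{C\ell}$ choices. With probability at least $1-1/T$, every choice satisfies
$$\Big|\hat I_t(f,Q)-\sum_s\alpha_s\int_Q\tilde f\,d\mu_s\Big|\le Ch\ell .\tag{10}$$

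*Step 2: Bias.* By (1), $\mu_t-\sum_s\alpha_s\mu_s=\sum_ie_i\theta_i$ with $e=V_t^{-1}w_t/d$. Since $V_t^{-2}\preceq dV_t^{-1}$,
$$\|e\|_1\le\sqrt d\,\|e\|_2\le(w_t^\top V_t^{-1}w_t)^{1/2}\le h .$$
Combining this with (10) and Lemma 3(I) gives $|\hat I_t(f,Q)-\int_Qf\,d\mu_t|\le Ch\ell$.

*Step 3: All layouts.* By Lemma 2(II), the feasible point $\bar\mu_t$ has objective value at most $Ch\ell$ in the algorithm's linear program. So does the minimizer $\hat\mu_t$. Hence
$$\Big|\int_Qf\,d(\hat\mu_t-\mu_t)\Big|\le Ch\ell$$
for all $Q$ and all $f\in\mathcal F_h$. Lemma 2(I) extends this to every elementary $f$. Lemma 2(III) then gives $|\int f\,d(\hat\mu_t-\mu_t)|\le Ch\ell^3$, and Lemma 1 completes the proof. □

**Proof of Theorem 2.** Assumption 1 gives $|r_t|\le CN$. Scouting days therefore cost at most $CNdh^{-4/a}\ell$ in total. The failure event of Theorem 1 costs at most $CN$ in expectation. Outside that event, each remaining day costs at most $CNh\ell^3+\beta$. Finally, the chosen $h$ lies in $[1/T,1]$ and satisfies
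$$dh^{-4/a}=Th=d^{a/(4+a)}T^{4/(4+a)}. \qquad\square$$

### B.2 Lower bounds

All constants in this subsection are absolute. We first fix a small $\eta>0$ and a large integer $D$. The number $h$ is then assumed sufficiently small in terms of them.

**Lines and sites.** Write $y=(y_1,y_2)$, $R=[0,1]\times[-\frac12,\frac12]$ and $p=(0,-1)$. Let
$$\Lambda=\{\lambda\in\mathbb Z^2:\|\lambda\|_\infty\le\eta/h\},$$
so that $|\Lambda|\ge ch^{-2}$. Line $\lambda$ is $y_2=h(\lambda_1+\lambda_2y_1)$. Let $\mathcal H_\lambda$ be the half-plane above it, and let $z_\lambda$ be the reflection of $p$ across it. Stores at $p$ and $z_\lambda$ have this line as their common boundary, and $z_\lambda=(0,1)+O(\eta)$. Write $k_x(y)=e^{-|y-x|}$.

We call $p$ the *anchor*. A store at an anchor earns $e^{-r}$ from a potential customer at distance $r$. A store elsewhere earns $(1-br)e^{-r}$.

- In regime (C), take $b=0$ and $g=k$.
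- In regime (S), take $b=\eta$ and $g(r)=re^{-r}$, with $\Psi=S_j$ at anchors and $\Psi=S_j-\eta G_j$ elsewhere.

Let $\chi$ now be a smooth cutoff that equals 1 on $R$ and is supported in $|y|\le2$. Define
$$H^b_\lambda=(1-b|y-z_\lambda|)\frac{k_{z_\lambda}}{k_p}-1,\qquad F^b_\lambda=\chi\,\mathbf 1_{\mathcal H_\lambda}H^b_\lambda .$$
Each $F_\lambda^b$ is 1-regular. Moreover,
$$F^0_\lambda=\chi\,\big(k_{z_\lambda}-e^{-\max(|y-p|,\,|y-z_\lambda|)}\big)/k_p$$
is 2-regular. Thus $F^b_\lambda$ is $a$-regular in each regime.

**Ridges.** Let $Bv(s)=v(s)-v(s-\frac14)$ and $\phi=B^3\mathbf 1_{[0,1/4)}$. The function $\phi$ takes the values $1,-3,3,-1$ on the four quarters of $[0,1)$. It is the third derivative of the fourfold convolution $\Xi$ of $\mathbf 1_{[0,1/4)}$. The function $\Xi$ is $C^2$, positive on $(0,1)$, and zero elsewhere. Define
$$e_\lambda(y)=\phi\big(y_2/h-\lambda_1-(\lambda_2-1)y_1\big)\,\mathbf 1_{[0,1]}(y_1).$$
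This ridge is supported in $R$, and line $\lambda$ crosses it diagonally. Brackets $\langle\cdot,\cdot\rangle$ denote the $L^2(\mathbb R^2)$ inner product.

**Lemma 5 (Ridges).**

(I) $\int_{\mathcal H_{\lambda'}}e_\lambda=\int_{\mathbb R^2\setminus\mathcal H_{\lambda'}}e_\lambda=0$ for all $\lambda,\lambda'\in\Lambda$.

(II) If $F$ is $q$-regular with $q\in\{1,2\}$, then $\sum_\lambda\langle F,e_\lambda\rangle^2\le Ch^{2q}$.

(III) $\langle F^b_\lambda,e_\lambda\rangle\ge c_1h^a$ for a constant $c_1>0$.

**Proof.** (I) The total integral is zero. The integral below line $\lambda'$ is $h\int_0^1\Xi''(i+js)\,ds$ for some integers $i,j$. This vanishes because $\Xi'$ and $\Xi''$ are zero at all integers.

(II) Define $e^0_\lambda$ like $e_\lambda$, using the profile $\phi_0=B^{3-q}\mathbf 1_{[0,1/4)}$. This profile has mean zero and is supported in $[0,1]$. Its autocorrelation $\Gamma$ is even, vanishes outside $(-1,1)$, and has integral zero. Hence $\Gamma$ integrates to zero over every interval with integer endpoints. For $\lambda\ne\lambda'$, it follows that
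$$\langle e^0_\lambda,e^0_{\lambda'}\rangle=h\int_0^1\Gamma\big(\lambda_1-\lambda_1'+(\lambda_2-\lambda_2')s\big)\,ds=0 .$$
Also, $\|e^0_\lambda\|_2^2\le Ch$. With $v=(0,h/4)$, we have $\langle F,e_\lambda\rangle=(-1)^q\langle\delta_v^qF,e_\lambda^0\rangle$. Bessel's inequality and Lemma 4 bound the sum by $Ch\cdot h^{2q-1}$.

(III) Let $J_0(s)$ and $J_1(s)$ be the values of $H^b_\lambda$ and $\partial_{y_2}H^b_\lambda$ at the point of line $\lambda$ with $y_1=s$. The function $H^b_\lambda$ is smooth on $R$, uniformly in $\lambda$. Substitute $y=(s,\ h(\lambda_1+\lambda_2s)+h(u-s))$ and expand:
$$\begin{aligned}\langle F^b_\lambda,e_\lambda\rangle&=h\int_0^1\!\int_s^1\big(J_0(s)+h(u-s)J_1(s)\big)\Xi'''(u)\,du\,ds+O(h^3)\\&=-h\int_0^1J_0\,\Xi''+h^2\int_0^1J_1\,\Xi'+O(h^3)\\&=-h\int_0^1J_0''\,\Xi-h^2\int_0^1J_1'\,\Xi+O(h^3).\end{aligned}$$
On the line, $k_{z_\lambda}=k_p$, so $J_0=-b|y-z_\lambda|$.

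In regime (S), this gives $-J_0''\ge c\eta$, and the first term dominates for small $h$.

In regime (C), $J_0=0$. For the line $y_2=0$ we have $J_1(s)=2/\sqrt{1+s^2}$, so $-\int J_1'\,\Xi>0$. This integral is continuous in the intercept and slope of the line, both of which are at most $\eta$ in size. It is therefore bounded below for small $\eta$. □

**Districts and demand.** Take $N_0=8D^2$, so that $L\ge D$. Pack $m=\lfloor L/D\rfloor^2\ge cN$ squares of side $D$ into the city in a grid, with centers $o_1,\dots,o_m$. Assign each site to a nearest center, and call the resulting regions *districts*. Place a translate of the construction above at each center.

A district's *state* is either null or some $\lambda\in\Lambda$. In local coordinates, its demand density is
$$\tfrac12\mathbf 1_R\ \ \text{in the null state},\qquad \tfrac12\mathbf 1_R+\frac{e_\lambda}{50\,k_p}\ \ \text{in state }\lambda .$$
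These densities lie in $[0,1]$, because $|e_\lambda|\le3$ and $1/k_p<7$ on $R$. They differ from one another by $O(h)$ in $L^1$.

**Rents.** Put
$$I_1=\tfrac12\int_Rk_p=\tfrac12\int_Rk_{(0,1)},\qquad I_2=\tfrac12\int_R\max(k_p,k_{(0,1)}),\qquad\gamma=I_2-I_1\in(0,\tfrac12).$$
Let $I(\lambda)=I_2+O(\eta)$ be the earnings of $\{p,z_\lambda\}$ from $R$ in the null state. Set the rent to $0$ at $p$, to $I(\lambda)-I_2+\gamma/2$ at $z_\lambda$, and to $3$ at every other site. For small $\eta$, every rent except the anchor's lies in $[\gamma/3,3]$.

A district's *value* is the earnings from its customers minus the rents of its stores. Profit is the sum of the district values. A district is *standard* on a given day if its stores are exactly $\{p,z_{\lambda'}\}$ for some $\lambda'$. For large $D$, its customers then use only those two stores. Writing $v_0=I_2-\gamma/2>0$, its value is
$$v_0\ \ \text{in the null state},\qquad v_0+\tfrac1{50}\langle F^b_{\lambda'},e_\lambda\rangle\ \ \text{in state }\lambda .\tag{11}$$

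**Lemma 6.** In every state, and whatever the layout elsewhere, a nonstandard district with $n$ stores has value at least $c(1+n)$ below its best standard value.

**Proof.** Let $\varepsilon=C(\eta+h+e^{-D/2})$, which we may make smaller than $\gamma/100$. Standard values are within $\varepsilon$ of $v_0=I_1+\gamma/2$. The nonstandard cases are as follows.

| Stores in the district | Upper bound on value |
|---|---|
| None | $\varepsilon$ |
| Only $p$ | $I_1+\varepsilon$ |
| $n\ge1$ sites of the form $z_\lambda$ | $I_1+\varepsilon-n\gamma/3$ |
| $p$ and $n-1\ge2$ sites of the form $z_\lambda$ | $I_2+\varepsilon-(n-1)\gamma/3$ |
| At least one site of rent 3 | $1-3-(n-2)\gamma/3$ |

The first row holds because stores in other districts are at distance at least $D/2-2$ from $R$. The next three hold because all $z_\lambda$ are within $O(\eta)$ of $(0,1)$. The last holds because the district's total demand is at most 1. Each bound is at most $v_0-\varepsilon-c(1+n)$. □

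Since $2m\le N$, the optimal layout uses a best standard configuration in every district. Daily regret is therefore a sum of nonnegative district regrets.

**Proof of Theorem 3.** First take $d=1$ and $w_t=1$. Draw the district states independently. Each is null with probability $1/2$ and otherwise uniform on $\Lambda$. Fix a policy, and let $\mathcal R$ be its expected regret under this prior.

*Step 1: Information is paid for by regret.* Fix district $i$ and the states of all other districts. Let $\mathbb P_0$ and $\mathbb P_\lambda$ be the laws of the history when district $i$ is null and in state $\lambda$, respectively. The chain rule for Gaussian observations gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)=\frac12\,\mathbb E_0\sum_{t,j}u_{tj}(\lambda)^2,\qquad u_{tj}(\lambda)=\frac1{50}\Big\langle\chi\mathbf 1_{\mathcal X_j(A_t)}\frac{k_{x_{tj}}}{k_p},e_\lambda\Big\rangle,$$
where the inner product uses the coordinates of district $i$.

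Suppose the district is standard with stores $\{p,z_{\lambda'}\}$. By Lemma 5(I), the anchor's mean sales do not change, and those of $z_{\lambda'}$ change by $\langle F^0_{\lambda'},e_\lambda\rangle/50$. No other store is affected. Lemma 5(II) with $q=2$ gives
$$\frac1{|\Lambda|}\sum_\lambda\sum_ju_{tj}(\lambda)^2\le Ch^6 .\tag{12}$$

For an arbitrary layout, the function paired with $e_\lambda$ in $u_{tj}$ is $e^{-|x_{tj}-o_i|}$ times a 1-regular function. Lemma 5(II) with $q=1$ gives
$$\frac1{|\Lambda|}\sum_\lambda\sum_ju_{tj}(\lambda)^2\le Ch^4\sum_je^{-2|x_{tj}-o_i|}.\tag{13}$$

Let $K_i$ be the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)$ over $\lambda$ and over the other districts' states. Let $\mathcal B_t$ be the set of nonstandard districts on day $t$. Conditioning on district $i$ being null at most doubles the expectation of a nonnegative variable. Thus (12) and (13) imply
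$$\sum_iK_i\le CmTh^6+Ch^4\,\mathbb E\sum_t\sum_{i\in\mathcal B_t}\sum_je^{-2|x_{tj}-o_i|},$$
where the expectation is now under the full prior.

Each store in a nonstandard district contributes at most $C$ when summed over $i$. For each $i\in\mathcal B_t$, the stores of all standard districts together contribute at most $C$, since there are two near each center. The inner double sum is therefore at most $C\sum_{i\in\mathcal B_t}(1+n_{ti})$, where $n_{ti}$ is the number of stores in district $i$. By Lemma 6, this is at most $C$ times the day's regret. Hence
$$\sum_iK_i\le CmTh^6+Ch^4\mathcal R .\tag{14}$$

*Step 2: An undetected ridge is missed.* Call a day *good for $\lambda$* in district $i$ if the district is standard, with stores $\{p,z_{\lambda'}\}$, and
$$\langle F^b_{\lambda'},e_\lambda\rangle\ge c_1h^a/2 .$$
In state $\lambda$, every other day has district regret at least $ch^a$, by (11), Lemma 5(III) and Lemma 6.

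By Lemma 5(II) with $q=a$, a given day is good for at most $C$ values of $\lambda$. Let $X_\lambda\in[0,1]$ be the fraction of days that are good for $\lambda$. Then $\sum_\lambda X_\lambda\le C$. Pinsker's inequality gives
$$\mathbb E_\lambda X_\lambda\le\mathbb E_0X_\lambda+\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)} .$$
By Jensen's inequality, the average of the left side over $\lambda$ and the other states is at most $Ch^2+\sqrt{K_i}$. Summing over districts and using (14),
$$\mathcal R\ge cmTh^a\Big(1-Ch^2-\sqrt{CTh^6+Ch^4\mathcal R/m}\Big).\tag{15}$$

*Step 3: Choice of $h$.* Take $h=c_2T^{-1/(4+a)}$, so that $Th^6\le c_2^6$. Choose $c_2$ small enough that $Ch^2\le1/4$ and $CTh^6\le1/8$ in (15). If $Ch^4\mathcal R/m\le1/8$, then (15) gives $\mathcal R\ge cmTh^a$. Otherwise $\mathcal R\ge cmh^{-4}$. In either case,
$$\mathcal R\ge cNT^{4/(4+a)} .$$

*Step 4: Contexts.* For general $d$, use $d$ phases of $\lfloor T/d\rfloor$ days, with $h$ tuned to that length. In phase $i$, let $w_t$ be the $i$th coordinate vector. Draw $\theta_1,\dots,\theta_d$ independently from the prior above.

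Earlier phases carry no information about the current one, so the bound for $d=1$ applies to each phase. Any remaining days keep the last context and have nonnegative regret. The total is at least
$$cNd\lfloor T/d\rfloor^{4/(4+a)}\ge cNd^{a/(4+a)}T^{4/(4+a)}.$$
Some demand in the support of the prior has at least this regret. □

**Proof of Proposition 1.** Repeat the construction with earnings $(1-\eta)e^{-r}$ at non-anchor sites. Use
$$H_\lambda=(1-\eta)\frac{k_{z_\lambda}}{k_p}-1,\qquad e_\lambda(y)=-\phi\big(y_2/h-\lambda_1-\lambda_2y_1+\tfrac12\big)\mathbf 1_{[0,1]}(y_1).$$
The proofs of Lemma 5(II) and Lemma 6 are unchanged. On line $\lambda$ we have $H_\lambda=-\eta$, and $\Xi''(\frac12)=-\frac12$. The inner product in Lemma 5(III) is therefore $\eta h/2+O(h^2)$.

Lemma 5(I) no longer holds. On standard days, we instead apply the bound behind (13) to the district's two stores, which replaces $Ch^6$ by $Ch^4$ in (12). Thus (15) holds with $a=1$ and with $Th^4$ in place of $Th^6$. Taking $h=c_2T^{-1/4}$ gives $\mathcal R\ge cNT^{3/4}$, and Step 4 supplies the factor $d^{1/4}$. □

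**Proof of Proposition 2.** Take $L=1$, $N=2$, $k=g=1$ on $[0,5]$, no layout cost, and $\Psi=\min(S_j,\frac12)$. Put atoms of mass $\frac12$ at $(u,\frac12)$ and $(u+\varepsilon,\frac12)$, with $u$ uniform on $[0,1-\varepsilon]$. A layout earns 1 if it sends the atoms to different stores, and at most $\frac12$ otherwise.

Fix the policy's randomization. Until the atoms are separated, each day has at most two possible observations. The first separating layout must therefore belong to a list of at most $2^T$ layouts that does not depend on $u$. Each of these separates the atoms with probability at most $\varepsilon/(1-\varepsilon)$. Expected regret is thus at least
$$\frac T2\Big(1-\frac{2^T\varepsilon}{1-\varepsilon}\Big).$$
Let $\varepsilon\to0$. □

## C Extension: Arbitrarily changing demand

Lemma 3 concerns a single day, so it does not need the demand model (1).

**Theorem 4.** Consider regime (C) under Assumptions 1 and 2(II). For any finite menu $\mathcal A$ of layouts, there is a policy such that, for every sequence $\mu_1,\dots,\mu_T\in\mathcal M$ fixed in advance,
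$$\max_{A\in\mathcal A}\sum_tr_t(A;\mu_t)-\mathbb E\sum_tr_t(A_t;\mu_t)\le CNT^{2/3}\ell^3 .$$
The constant does not depend on the menu. The policy may also play scouting layouts.

The proof of Theorem 3, with the menu of standard layouts, shows that this rate is optimal up to logarithms.

**Proof.** Put $h=T^{-1/3}$. Let $\mathcal I$ consist of a dummy index and all triples $(\pm,f,Q)$ with $f\in\mathcal F_h$. Then $\log|\mathcal I|\le C\ell$. Define $v_t\in\mathbb R^{\mathcal I}$ by $v_t(\pm,f,Q)=\pm\int_Q\tilde f\,d\mu_t$, with value zero at the dummy index.

Move the sites of each $A\in\mathcal A$ by at most $h$ into general position. Apply (3), Lemma 2(III), Lemma 2(I) and Lemma 3(I), in that order. This writes the revenue of $A$ as a sum of at most $M=\lceil CN\ell^2\rceil$ coordinates of $v_t$, with error at most $CMh$. The coordinates do not depend on $t$. Padding with the dummy index gives a probability vector $p_A$ on $\mathcal I$ such that
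$$\big|r_t(A;\mu_t)-M\langle p_A,v_t\rangle+\varphi_t(A)\big|\le CMh .\tag{16}$$

Scout independently with probability $h$ each day. Put $\hat v_t(\pm,f,Q)=\pm Z_t(f,Q)/h$ on scouting days, and set all other values of $\hat v_t$ to zero. Given the past, $\hat v_t$ has mean $v_t$, and each coordinate has second moment at most $C\ell/h$.

Let $\pi_1$ be uniform on $\mathcal I$. On day $t$, choose a distribution $\nu_t$ on $\mathcal A$ that minimizes
$$\frac{h^2}M\,\mathbb E_{\nu}\varphi_t(A)+\mathrm{KL}\big(\mathbb E_{\nu}p_A\,\|\,\pi_t\big).$$
Unless scouting, play a draw from $\nu_t$. Put $p_t=\mathbb E_{\nu_t}p_A$, and update $\pi_{t+1}\propto p_t\exp([h^2\hat v_t]_1)$ coordinatewise.

Fix $A\in\mathcal A$. First-order optimality of $\nu_t$, in the direction of the point mass at $A$, gives
$$\mathrm{KL}(p_A\|p_t)\le\mathrm{KL}(p_A\|\pi_t)-\frac{h^2}M\big(\mathbb E_{\nu_t}\varphi_t-\varphi_t(A)\big).$$
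In particular, these divergences stay finite by induction. The update satisfies
$$\mathrm{KL}(p_A\|\pi_{t+1})=\mathrm{KL}(p_A\|p_t)-\langle p_A,[h^2\hat v_t]_1\rangle+\log\big\langle p_t,e^{[h^2\hat v_t]_1}\big\rangle .$$
By (9) and the inequality $[x]_1\ge x-x^2$, the last two terms together have conditional expectation at most $-h^2\langle p_A-p_t,v_t\rangle+Ch^3\ell$. Summing over $t$ and multiplying by $M/h^2$ yields
$$\mathbb E\sum_t\Big(M\langle p_A-p_t,v_t\rangle-\varphi_t(A)+\mathbb E_{\nu_t}\varphi_t\Big)\le CM\ell\,(h^{-2}+Th).$$
The approximation (16) adds at most $CMhT$, and scouting adds at most $CNhT$. Since $h^{-2}=Th=T^{2/3}$, the result follows. □
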